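\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{\Large\bf Optimal harvesting governed by SPDEs with spatial-temporal competition: large-scale yields and sphere packings}
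\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{center}
\begin{minipage}{5.6in}
\noindent{\bf Abstract.} In this paper, we study the optimal long-run yield of a logistic stochastic heat equation whose competition term is a spatial-temporal interaction operator of range $\theta$ and memory $\delta$. The harvesting rate has no upper bound. The multiplicative L\'evy noise is constant in space and lowers the growth rate from $r$ to $r-\beta>0$. We let $\theta$, $\delta$ and the size of the habitat relative to $\theta$ tend to infinity. We first show that, for every normalized nonnegative convolution kernel which is Lipschitz on the interaction cylinder and positive at the origin, the yield converges to the classical value $r^2/4$ times a capacity of the kernel, provided that $\theta\ll\log\delta$. For the mean over a ball and a time window, this capacity is $2^{d+1}\Pi_d$, where $\Pi_d$ is the maximal density of sphere packings in $\R^d$. For the same mean and $\theta\gg\delta$, we then obtain the different limit $2^{d+1}\Pi_d(r^2-\beta^2)/4$. Finally, for this mean in the plane, we prove that in both regimes every asymptotically optimal sequence of strategies concentrates the population, in the local limit, in equal pulses on triangular lattices.
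\end{minipage}
\end{center}

\section{Introduction}

Harvesting a spatially distributed population is a main motivation for the control theory of stochastic partial differential equations (SPDEs). We ask how much can be harvested when individuals compete across both space and time. We begin with the work that leads to this question.

{\O}ksendal \cite{O} treated harvesting for a stochastic heat equation by a maximum principle. Time delays were added by {\O}ksendal et al.\ \cite{OSZ}, and averages over balls by Agram et al.\ \cite{AHMO}. Gou et al.\ \cite{GHWZ} combined the two effects in a spatial-temporal interaction operator, which is a weighted integral of the state over a ball and a past time window, and gave maximum principles for the resulting systems. Their harvesting examples have linear dynamics, and the control is expressed through an adjoint process. The effect of the interaction on the attainable yield is not determined.

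The classical theory of sustainable yields, in contrast, concerns the logistic growth law $X(r-X)$. Its answer is to keep the population at $r/2$ and to take $r^2/4$ per unit time. Pulse harvesting does no better \cite{BM}. For a well-mixed population in a random environment, Hening et al.\ \cite{HNUW} showed that the optimal policy is of threshold type and that the yield is still at most $r^2/4$. Diffusion can make reserves optimal \cite{N}, but the bound $r^2/4$ per unit volume persists as long as competition is local. Spatial-temporal averages were introduced into the competition term by Britton \cite{B}, who showed that they create patterns.

This suggests the following question: what replaces $r^2/4$ when competition acts through the operator of \cite{GHWZ}, and what do good strategies look like? On $D=(0,L)^d$ we consider
\begin{equation}\label{SPDE}
\begin{cases}
dX=\big(\tfrac12\Delta X+X(r-SX)-u\big)dt+X(t-,x)\,dM_t,&(t,x)\in(0,\infty)\times D;\\
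X(t,x)=0,&(t,x)\in(0,\infty)\times\partial D;\\
X(t,x)=\eta(t,x),&(t,x)\in[-\delta,0]\times D.
\end{cases}
\end{equation}
Here $u\ge0$ is the harvesting rate, $X\ge0$ is extended by zero outside $D$,
$$
dM_t=\sigma\,dB_t+\int_{\R_0}\gamma(\zeta)\widetilde N(dt,d\zeta),
$$
and $S$ is the translation invariant form of the spatial-temporal interaction operator,
\begin{equation}\label{S}
SX(t,x)=\int_0^1\int_{|y|<1}Q(s,y)X(t-\delta s,x-\theta y)\,dy\,ds,\qquad \int Q=1.
\end{equation}
The basic example is the \emph{space-time mean}, whose kernel $Q_*$ is constant.

\begin{prob}\label{problem}
For an admissible pair $(X,u)$, put
$$
J_T(u)=\frac1{T|D|}\,\E\int_0^T\int_Du(t,x)\,dx\,dt .
$$
Find the optimal yield $Y=\sup_{(X,u)}\limsup_{T\to\infty}J_T(u)$, and describe the populations that nearly attain it.
\end{prob}

The term $-X\,SX$ makes the Hamiltonian nonconcave, so the sufficient maximum principle of \cite{GHWZ} does not apply. We study Problem \ref{problem} in the limit $\theta,\delta,L/\theta\to\infty$, under Assumption \ref{ass} below. In particular, $Q\ge0$ is Lipschitz on the interaction cylinder and positive at the origin, and $r$ exceeds the loss $\beta$ of growth rate caused by the noise. The results are as follows.
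\begin{enumerate}[(i)]
\item If $\theta/\log\delta\to0$, then $Y\to\cC(Q)r^2/4$, where $\cC(Q)\geq1$ is a capacity per unit space-time volume (Theorem \ref{thmA}). The noise does not appear in the limit. One has $\cC(Q)=1$ exactly when the Fourier transform of $Q$ has nonnegative real part.
\item For the space-time mean, $\cC(Q_*)=2^{d+1}\Pi_d$, where $\Pi_d$ is the maximal density of sphere packings in $\R^d$ (Proposition \ref{capmean}). In dimensions $1,2,3$ this factor is $4$, $7.25\ldots$ and $11.84\ldots$.
\item For the space-time mean and $\theta/\delta\to\infty$, the limit is $2^{d+1}\Pi_d(r^2-\beta^2)/4$ (Theorem \ref{thmB}). Thus, with noise, the limits of long range and long memory do not commute.
\item For the space-time mean in the plane, in either regime, every local limit of asymptotically optimal populations consists of equal point pulses. The pulses in each memory window form a triangular lattice. If $\theta/\delta\to\infty$, the lattice is fixed in time and each site pulses periodically (Theorem \ref{thmC}).
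\end{enumerate}

The static variational problem behind $\cC(Q)$ has a long history. Up to normalization, $1/\cC(Q)$ is the best superstability constant of the symmetrized kernel. S\"ut\H{o} \cite{S} studied this constant and the role of the sign of the Fourier transform, and showed that the ground states of penetrable spheres are close-packed. See also \cite{ABJ,LN} for the Gross--Pitaevskii energy. Our packing inequality is a form of the Motzkin--Straus theorem \cite{MS}. We prove it by the random selection argument for the Caro--Wei bound \cite{AS}, and in the plane we add a stability term using the classical cell estimate \cite{FT}. Randomly centred limits are used as in \cite{SS}.

The contribution of this paper is the passage between that static problem and the stochastic control problem, which to our knowledge is new. A harvester can only remove individuals, so a prescribed pattern need not be reachable. For (i), we feed the pattern from sparse refuges and harvest the descendants of each immigrant after a fixed time. Rare favourable stretches of the noise then sustain the pattern even where its almost sure growth rate is negative. This resembles the inflationary effect in source-sink ecology \cite{GH}. For (iii), we show that this mechanism is unavailable, and that the almost sure growth rate becomes a constraint on the limit.

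Section 2 contains the assumptions, the basic estimates and the properties of the capacity. General kernels are treated in Section 3 and the space-time mean in Section 4. Section 5 gives applications and states what remains open.

\section{Preliminaries}

We work on a filtered probability space $(\Omega,\mathscr F,\mathscr F_t,\mathbb P)$ with the usual conditions. It carries a real $\mathscr F_t$-Brownian motion $B$ and an independent $\mathscr F_t$-Poisson random measure on $\R_0=\R\setminus\{0\}$, with L\'evy measure $\nu$ and compensated version $\widetilde N$. We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$, $|\mu|$ for the mass of a measure, $B(y,R)$ for an open ball, and $\omega_d=|B(0,1)|$. Thus $Q_*=1/\omega_d$ on its support.

\begin{assumption}\label{ass}
The following conditions hold throughout the paper.
\begin{enumerate}[(i)]
\item $Q\ge0$ is Lipschitz on the cylinder $[0,1]\times\overline{B(0,1)}$ and zero outside it, $Q(0,0)>0$, and $\int Q=1$.
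\item $\sigma$ is a constant, $\gamma$ is deterministic and bounded, $\inf\gamma>-1$, and $\int\gamma^2d\nu<\infty$. Moreover,
$$
\lambda:=r-\beta>0,\qquad\text{where}\quad\beta=\frac{\sigma^2}2+\int_{\R_0}\big(\gamma-\log(1+\gamma)\big)d\nu .
$$
\item $\eta$ is deterministic and lies between two fixed positive constants.
\end{enumerate}
\end{assumption}

Note that $\beta\ge0$, with equality only when $M=0$. The stochastic exponential of $M$ is
$$
Z_t=e^{-\beta t+\Lambda_t},\qquad \Lambda_t=\sigma B_t+\int_0^t\int_{\R_0}\log(1+\gamma)\,\widetilde N(ds,d\zeta).
$$
The L\'evy process $\Lambda$ is centred and has all exponential moments.

\begin{defn}
A pair $(X,u)$ of nonnegative progressively measurable processes is \emph{admissible} if, almost surely and for every $T$, the process $X$ is c\`adl\`ag in $L^2(D)$, $X\in L^2(0,T;H^1_0(D))$, $u\in L^2(0,T;L^2(D))$, and \eqref{SPDE} holds in the variational sense.
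\end{defn}

\begin{defn}
A \emph{large-scale sequence} is a sequence of parameters $(\theta,\delta,L)$ with $\theta,\delta,L/\theta\to\infty$, while $d,Q,r,\sigma,\gamma,\nu$ stay fixed. We distinguish two regimes:
\begin{itemize}
\item[(A)] $\theta/\log\delta\to0$; or $\beta=0$ and $\theta/\delta\to0$.
\item[(B)] $\theta/\delta\to\infty$.
\end{itemize}
\end{defn}

\begin{prop}\label{apriori}
Let $(X,u)$ be admissible, and let $\mathbf E$ denote expectation over an auxiliary Brownian motion $W$ in $\R^d$. Almost surely, for $0\le h\le t$ and almost every $x$,
\begin{equation}\label{FK}
X(t,x)\le e^{\lambda h+\Lambda_t-\Lambda_{t-h}}\,\mathbf E\Big[e^{-\int_0^hSX(t-v,x+W_v)dv}X(t-h,x+W_h)\Big].
\end{equation}
Moreover, with $\cO=[0,T/\delta]\times(D/\theta)$ and $f(s,y)=X(\delta s,\theta y)\mathbb I_{\cO}(s,y)$,
\begin{equation}\label{balance}
J_T(u)\le\frac{\|\eta\|_\infty}T+\frac1{|\cO|}\,\E\int f\,(r-Q*f).
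\end{equation}
\end{prop}

\begin{proof}
By It\^o's formula, $V=X/Z$ solves, path by path,
$$
\partial_tV=\tfrac12\Delta V+(r-SX)V-u/Z
$$
with zero boundary values. The potential $SX$ is nonnegative and bounded on bounded time intervals. In the Feynman--Kac formula for $V$, we discard the nonpositive source and the killing at $\partial D$. This gives \eqref{FK}. In particular $X(t,x)\le\|\eta\|_\infty e^{rt}Z_t$.

Now test \eqref{SPDE} with $\varphi_\eps=e^{\eps\Delta/2}1$, where the heat semigroup has Dirichlet conditions. We have $\varphi_\eps\in H^1_0(D)$, $\Delta\varphi_\eps\le0$, and $\varphi_\eps\uparrow1$ as $\eps\downarrow0$. The stochastic integral is a martingale by the bound on $X$. Taking expectations and letting $\eps\downarrow0$, we get
$$
\E\int_0^T\int_Du\le|D|\,\|\eta\|_\infty+\E\int_0^T\int_DX(r-SX).
$$
Dropping the contribution of $\eta$ to $SX$ and rescaling gives \eqref{balance}.
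\end{proof}

The right side of \eqref{balance} leads to the following notion.

\begin{defn}
For a box $\cO\subset\R^{1+d}$ with sides parallel to the axes, put
$$
\Cp(\cO)=\sup\Big\{2\int f-\int f\,Q*f:\ 0\le f\in L^\infty,\ f=0\text{ outside }\cO\Big\}.
$$
The \emph{capacity} of $Q$ is $\cC(Q)=\lim_{R\to\infty}R^{-1-d}\Cp([0,R]^{1+d})$.
\end{defn}

\begin{prop}\label{cap}
The limit exists and is finite. If $\cO$ has sides $\ell_0,\dots,\ell_d$, then
\begin{equation}\label{twosided}
\cC(Q)\prod_i\ell_i\le\Cp(\cO)\le\cC(Q)\prod_i(\ell_i+1).
\end{equation}
Furthermore $\cC(Q)\ge1$, with equality if and only if $\operatorname{Re}\widehat Q\ge0$ on $\R^{1+d}$.
\end{prop}

\begin{proof}
On a small box, $\int f\,Q*f\ge\frac14Q(0,0)(\int f)^2$, so $\Cp$ is finite there. Since $Q\ge0$, the set function $\Cp$ is subadditive. Functions whose supports are separated by a gap of length one in some coordinate do not interact. Hence
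$$
\Cp(\cO)\prod_i\lfloor R/(\ell_i+1)\rfloor\le\Cp([0,R]^{1+d})\le\Cp(\cO)\prod_i\lceil R/\ell_i\rceil .
$$
Divide by $R^{1+d}$ and let $R\to\infty$. Taking $\cO$ large shows that the limit exists, and \eqref{twosided} follows.

For $k\ne0$, the function $f(z)=1+\cos(k\cdot z)$ on a large cube gives $\cC(Q)\ge1-\frac12\operatorname{Re}\widehat Q(k)$, while $f=1$ gives $\cC(Q)\ge1$. Suppose that $\operatorname{Re}\widehat Q\ge0$, and let $g$ be the indicator of $[-1,R+1]^{1+d}$. For $f$ supported in $[0,R]^{1+d}$,
$$
0\le\int(f-g)\,Q*(f-g)\le\int f\,Q*f-2\int f+(R+2)^{1+d}.
$$
Thus $\cC(Q)\le1$.
\end{proof}

We next compute $\cC(Q_*)$. A set is \emph{separated} if its distinct points are at distance at least one. Let $n_d=2^d\Pi_d/\omega_d$ be the maximal number density of separated sets in $\R^d$. By periodic repetition, a separated subset of a cube of side $\ell$ has at most $n_d(\ell+1)^d$ points. In the plane, $n_2=2/\sqrt3$. A \emph{triangular lattice} means an isometric image of $\Z(1,0)+\Z(1/2,\sqrt3/2)$.

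\begin{lem}\label{cell}
Let $P\subset\R^2$ be separated. For $y\in P$, let $V_y$ be the intersection of the open Voronoi cell of $y$ with $B(y,1/\sqrt3)$. Then $n_2|V_y|\ge1$, and equality forces $P$ to contain the vertices of a regular hexagon of side one centred at $y$. If $|y'-y|<1$ and $P\setminus\{y\}$ does not meet $B(y',1)$, then
$$
n_2|V_y|\ge1+|y-y'|/100 .
$$
\end{lem}

\begin{proof}
Take $y=0$. Each $z\in P$ with $1\le|z|<2/\sqrt3$ cuts from the disc a circular segment of half-angle $\arccos(\sqrt3|z|/2)\le\pi/6$. An open disc of radius $1/\sqrt3$ cannot contain three separated points, so the open segments are disjoint, and so are their open arcs. Let $\alpha(\vartheta)$ be the half-angle of the arc containing the direction $\vartheta$, or zero if there is none. With $\sinc t=\sin t/t$,
$$
|V_0|=\frac16\int_0^{2\pi}\sinc(2\alpha(\vartheta))\,d\vartheta\ge\frac\pi3\sinc\frac\pi3=\frac{\sqrt3}2 .
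$$
Equality requires $\alpha=\pi/6$ almost everywhere, which gives the hexagon.

Let $w=|y'|\in(0,1)$, and let $\vartheta$ be within $\pi/12$ of the direction of $y'$. If $\vartheta$ lies in the arc of $z$, the angle $\phi$ between $z$ and $y'$ is at most $\pi/4$. Then $|z-y'|\ge1$ gives
$$
|z|\ge w\cos\phi+\sqrt{1-w^2\sin^2\phi}\ge1+w/\sqrt2-w^2/2\ge1+w/5 .
$$
Hence $\pi/6-\alpha\ge2(\cos\alpha-\sqrt3/2)\ge w/3$. The bound $\pi/6-\alpha\ge w/3$ also holds when $\alpha=0$. Since $\sinc$ is concave on $[0,\pi/3]$ and $1-\sinc(\pi/3)>1/6$, we obtain $\sinc(2\alpha)\ge\sinc(\pi/3)+w/(3\pi)$ on an arc of length $\pi/6$. The area therefore gains at least $w/108\ge\sqrt3w/200$.
\end{proof}

For a measure $\mu$ and a function $G$, write $\cE(\mu;G)=\iint G(z-z')\mu(dz)\mu(dz')$. Put
$$
I(s)=\mathbb I_{\{|s|<1\}},\qquad w_h(s)=(h-|s|)_+,\qquad K(y)=\mathbb I_{\{|y|<1\}}.
$$
Let $\widetilde K(y)=(1-|y|/1600)K(y)$ if $d=2$, and $\widetilde K=K$ otherwise. Products such as $w_hK$ are functions of $(s,y)$.

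\begin{prop}\label{packing}
Every finite measure $\mu$ on $[0,\ell]^d$ satisfies
\begin{equation}\label{MS}
|\mu|^2\le n_d(\ell+2)^d\,\cE(\mu;\widetilde K).
\end{equation}
Every finite measure $\mu$ on $[0,\ell_0]\times[0,\ell]^d$ satisfies, for $h>0$,
\begin{equation}\label{MStime}
h^2|\mu|^2\le n_d(\ell+2)^d(\ell_0+h)\,\cE(\mu;w_h\widetilde K).
\end{equation}
\end{prop}

\begin{proof}
Let $\mu\neq0$ and $m(y)=\mu(B(y,1))$, which is positive $\mu$-almost everywhere. Draw independent points $y_1,y_2,\dots$ with law $\mu/|\mu|$, and keep $y_i$ if no earlier point lies in $B(y_i,1)$. The set $P$ of kept points is separated. Summing a geometric series and using $1/m=2-m+m(1-1/m)^2$, we find
\begin{equation}\label{CW}
\E\,\#P=\int\frac{d\mu}m=2|\mu|-\cE(\mu;K)+\iint_{|y-y'|<1}\frac{(1-1/m(y))^2+(1-1/m(y'))^2}2\,\mu(dy)\mu(dy').
\end{equation}
For $d\ne2$ this already gives
\begin{equation}\label{lagr}
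2|\mu|-\cE(\mu;\widetilde K)\le n_d(\ell+2)^d .
\end{equation}

Let $d=2$. Call $i<j$ a \emph{couple} if $|y_i-y_j|<1$ and no $y_k$ with $k<j$, $k\ne i$, lies in $B(y_i,1)\cup B(y_j,1)$. In that case $y_i$ is kept, $j$ is determined by $i$, and no other kept point lies in $B(y_j,1)$. Since $\sum_{j\ge2}(j-1)t^{j-2}=(1-t)^{-2}$,
$$
\E\sum_{\text{couples}}|y_i-y_j|=\iint_{|y-y'|<1}\frac{|y-y'|}{\mu(B(y,1)\cup B(y',1))^2}\,\mu(dy)\mu(dy').
$$
The cells $V_y$, $y\in P$, are disjoint subsets of a square of side $\ell+2$. By Lemma \ref{cell},
$$
n_2(\ell+2)^2\ge\E\,\#P+\iint_{|y-y'|<1}\frac{|y-y'|}{100\,(m(y)+m(y'))^2}\,\mu(dy)\mu(dy').
$$
If $m(y),m(y')\le2$, the last integrand is at least $|y-y'|/1600$. Otherwise the last integrand in \eqref{CW} is at least $1/8$. So \eqref{lagr} holds for $d=2$ as well. Replacing $\mu$ by $t\mu$ and optimizing over $t$ proves \eqref{MS}.

For \eqref{MStime}, let $\mu_\tau=\mu([\tau,\tau+h)\times\cdot)$. Then $\int|\mu_\tau|d\tau=h|\mu|$ and $\int\cE(\mu_\tau;\widetilde K)d\tau=\cE(\mu;w_h\widetilde K)$, and $\mu_\tau=0$ outside an interval of length $\ell_0+h$. Apply \eqref{MS} and the Cauchy--Schwarz inequality.
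\end{proof}

\begin{prop}\label{capmean}
If $q_0(1-s)\widetilde K(y)\le Q(s,y)\le q_0$ on the cylinder, then $\cC(Q)=2n_d/q_0$. In particular,
$$
\cC(Q_*)=2^{d+1}\Pi_d .
$$
\end{prop}

\begin{proof}
For $f\geq0$ supported in $[0,\ell]^{1+d}$, inequality \eqref{MStime} gives
$$
\int f\,Q*f\ge\frac{q_0}2\,\cE(f\,dz;w_1\widetilde K)\ge\frac{q_0(\int f)^2}{2n_d(\ell+2)^{d+1}} .
$$
Hence $\cC(Q)\le2n_d/q_0$. Conversely, let $P$ be separated with density close to $n_d$. Spread a mass $2/q_0$ over a small neighbourhood of each point of $(1+\eps)(\Z\times P)$. Different masses do not interact, and each contributes at least $2/q_0$ to $2\int f-\int f\,Q*f$. Let $\eps\to0$.
\end{proof}

Finally, for $p\ge d+2$ we shall use the $C^2$ functions $\psi_{p,R}(x)=(1-|x|^2/R^2)_+^p$. With $v=|x|^2/R^2<1$,
\begin{equation}\label{bump}
\frac{\Delta\psi_{p,R}}{\psi_{p,R}}=\frac{2p}{R^2(1-v)}\Big(\frac{2(p-1)v}{1-v}-d\Big)\ge-\frac{4pd}{R^2}.
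\end{equation}
The inequality holds because the bracket is nonnegative for $v\ge1/2$.

\section{The optimal yield for general kernels}

\subsection{An upper bound}

\begin{thm}\label{upper}
For all $\theta,\delta,L>0$,
$$
Y\le\Big(1+\frac\theta L\Big)^d\,\cC(Q)\,\frac{r^2}4 .
$$
\end{thm}

\begin{proof}
The function $f$ in \eqref{balance} is almost surely bounded. Using $2f/r$ in the definition of $\Cp$, we get $\int f(r-Q*f)\le\frac{r^2}4\Cp(\cO)$. Apply \eqref{twosided} and let $T\to\infty$.
\end{proof}

\subsection{A matching lower bound}

\begin{thm}\label{thmA}
Along every large-scale sequence in regime {\rm(A)},
$$
Y\longrightarrow\cC(Q)\,\frac{r^2}4 .
$$
\end{thm}

We first show how to turn an approximate strategy into an admissible one. A nonnegative adapted c\`adl\`ag process $\xi$ is called \emph{$(A,\kappa)$-averaging} if
$$
\|\xi_t\|_2\le A,\qquad\Big\|\int_s^t(\xi_v-1)\,dv\Big\|_2\le\kappa\delta\qquad(0\le s\le t\le s+\delta).
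$$
For such a process and $t\ge\delta$, set $\Theta_t(s)=\int_0^s(\xi_{t-\delta v}-1)dv$. If $g$ is Lipschitz with $|g|,|g'|\le C$, integration by parts gives
\begin{equation}\label{ibp}
\Big|\int_0^1g(s)(\xi_{t-\delta s}-1)\,ds\Big|\le C\Big(|\Theta_t(1)|+\int_0^1|\Theta_t(s)|\,ds\Big).
\end{equation}
The right side does not depend on $g$, and its $L^2(\mathbb P)$ norm is at most $2C\kappa$.

\begin{lem}\label{logistic}
Let $\eps>0$. The solution of
\begin{equation}\label{xi}
d\xi_t=\xi_t(\beta+\eps-\eps\xi_t)\,dt+\xi_{t-}dM_t,\qquad\xi_0=1,
\end{equation}
is $(C,C\delta^{-1/2})$-averaging for all $\delta\ge1$, with $C$ independent of $\delta$. If $\beta=0$, then $\xi\equiv1$.
\end{lem}

\begin{proof}
The solution is $\xi_t=e^{\eps t+\Lambda_t}/(1+\eps\int_0^te^{\eps s+\Lambda_s}ds)$. Thus $m_p(t)=\E\xi_t^p$ is finite for all real $p$, and
$$
m_p'=(p\eps+\Psi(p))m_p-p\eps\,m_{p+1},\qquad\Psi(p)=\log\E e^{p\Lambda_1}.
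$$
Since $m_3\ge m_2^{3/2}$, the function $m_2$ is bounded. Since $\Psi(p)=O(p^2)$ near zero, we have $p\eps+\Psi(p)<0$ for some $p\in(-1,0)$, and then $m_p$ is bounded too. Hence $\sup_t\|\log\xi_t\|_2<\infty$. The assertion follows from
$$
\eps\int_s^t(\xi_v-1)\,dv=\Lambda_t-\Lambda_s-\log\xi_t+\log\xi_s .\qedhere
$$
\end{proof}

In the next statement, $f\ge0$ is a bounded function on $\R\times\R^d$ which is periodic and uniformly Lipschitz in time and vanishes for $y\notin D/\theta$. We put $F(t,x)=f(t/\delta,x/\theta)$, so that $SF(t,x)=(Q*f)(t/\delta,x/\theta)$. The mean over one period and over $D$ is denoted by $\langle\cdot\rangle$.

\begin{prop}\label{realize}
Let $0<\kappa\le\eps\le1\le A$, and let $\xi,\widehat\xi$ be $(A,\kappa)$-averaging. Let $\Xi\ge0$ be adapted, with $\Xi(t,\cdot)\in C_c^2(D)$, $\Xi(0,\cdot)$ deterministic, and $d\Xi=b\,dt+\Xi(t-)dM_t$. Suppose that $\Xi,\Delta\Xi,b$ are almost surely bounded on bounded time intervals, and that
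\begin{align}
|\Xi-\widehat\xi F|&\le\tfrac\eps2(\xi+\widehat\xi),\label{close}\\
b&\le\tfrac12\Delta\Xi+(r-2\eps-SF)\Xi.\label{sub}
\end{align}
Then there is an admissible pair with
$$
\liminf_{T\to\infty}J_T(u)\ge\langle F(r-SF)\rangle-C\eps-CA\sqrt{\kappa/\eps}.
$$
The constant $C$ depends only on $r$, $Q$, $\|f\|_\infty$ and the Lipschitz constant of $f$ in time.
\end{prop}

\begin{proof}
Set $\Xi=0$ for $t<0$, and define
$$
k_t=\sup_x\,(S\Xi-SF-\eps)_+(t,x),\qquad k^0_t=\|\eta\|_\infty\,\mathbb I_{\{t\le1+\delta\}}\sup_{s\le t}Z_s .
$$
By \eqref{close}, \eqref{ibp} and the Lipschitz property of $Q$, we have $\|k_t\|_2\le C\kappa$ for $t\ge\delta$. Also $\|k_t\|_2\le CA$ for $t<\delta$, and $\E\int_0^\infty k^0_tdt<\infty$. Choose $\chi_0\in(0,1]$ with $\chi_0\Xi(0)\le\eta(0)$, and solve
$$
\chi'=\chi\big(\eps(1-\chi)-k-k^0\big).
$$
Then $0<\chi\le1$. Integrating $(\log\chi)'$ gives
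\begin{equation}\label{chi}
\limsup_{T\to\infty}\frac1T\,\E\int_0^T(1-\chi_t)\,dt\le C\kappa/\eps .
\end{equation}
Put $X=\eta$ for $t<0$, and $X=\chi\Xi+X^0$ for $t\ge0$, where
$$
X^0(t)=(1-t)_+Z_t\exp\Big(-\int_0^t\big(k_s^0+\|S\Xi(s)\|_\infty\big)ds\Big)\,e^{t\Delta/2}\big(\eta(0)-\chi_0\Xi(0)\big).
$$
The history and $X^0$ together contribute at most $k^0$ to $SX$. Therefore
\begin{equation}\label{SX}
SX\le S\Xi+k^0\le SF+\eps+k+k^0 .
\end{equation}
By \eqref{sub} and \eqref{SX}, each of the processes $X'=\chi\Xi$ and $X'=X^0$ has martingale part $X'(t-)dM_t$ and drift at most $\frac12\Delta X'+(r-SX)X'$. Let $u$ be the sum of the two differences. It is nonnegative and bounded on bounded time intervals, so $(X,u)$ is admissible.

For $t>1+\delta$, the function $X=\chi\Xi$ has compact support, so $\int_D\Delta X=0$. Moreover, $\sup_x\Xi(t,x)$ has $L^2(\mathbb P)$ norm at most $CA$. Integrating \eqref{SPDE}, we see that $\E\int_Du$ and $\E\int_DX(r-SX)$ have the same long-time averages. By \eqref{SX} and \eqref{close},
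\begin{align*}
X(r-SX)&\ge\Xi(r-\eps-SF)-\big(r(1-\chi)+k\big)\Xi\\
&\ge\widehat\xi F(r-SF)-C\eps(\xi+\widehat\xi)-\big(r(1-\chi)+k\big)\Xi .
\end{align*}
By \eqref{chi} and the Cauchy--Schwarz inequality, the last term has expected long-time average at most $CA\sqrt{\kappa/\eps}$. By \eqref{ibp} at $t=\delta,2\delta,\dots$, replacing $\xi$ and $\widehat\xi$ by $1$ in the other terms changes their expected averages by at most $C\kappa$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
By Theorem \ref{upper}, only the lower bound is needed. The proof has four steps.

{\bf Step 1: The pattern.}
Fix a large $\ell$. We claim that there is a $C^2$ function $f_0\ge0$, compactly supported in $(0,\ell)^{1+d}$, such that
\begin{equation}\label{f0}
\Delta_yf_0\ge-Cf_0,\qquad\max_{\supp f_0}Q*f_0<r,\qquad\int f_0(r-Q*f_0)\ge\frac{r^2}4\cC(Q)(\ell-2)^{1+d}-1 .
\end{equation}
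Maximize $2\int g-\int g\,Q*g$ over the functions $0\le g\le m$ supported in $[1,\ell-1]^{1+d}$. A maximizer exists, because convolution with $Q$ is a compact operator on $L^2$ of this cube. As $m\to\infty$, the maximum tends to $\Cp([1,\ell-1]^{1+d})$. Decreasing the maximizer on an arbitrary set shows that
$$
Q*g+Q(-\,\cdot)*g\le2\qquad\text{almost everywhere on }\{g>0\}.
$$
Since $Q*g$ is continuous, $Q*g\le2$ on $\supp g$. Take $r'<r$ close to $r$. Let $f_0$ be the convolution of $r'g/2$ with a narrow probability density of the form $\varphi(s)\psi_{d+2,R}(y)$, where $\varphi$ is smooth. Then \eqref{f0} follows from \eqref{bump}, the uniform continuity of $Q*g$, and \eqref{twosided}.

Fix $\eps\in(0,1)$ with $4\eps\le\lambda$ and $Q*f_0\le r-5\eps$ on $\supp f_0$. Put
$$
R_0=2\sqrt d\,(\ell+3),\qquad z_j=(\ell+3)j-(\tfrac32,\dots,\tfrac32)\quad(j\in\Z^d),
$$
and let $\mathcal J$ be the set of $j$ with $\overline{B(z_j,R_0)}\subset D/\theta$. Let $f$ be the sum of the translates of $f_0$ by $(\ell+3)(\Z\times\mathcal J)$. Different copies do not interact. Since $L/\theta\to\infty$,
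\begin{equation}\label{meanF}
\langle F(r-SF)\rangle\longrightarrow(\ell+3)^{-1-d}\int f_0(r-Q*f_0).
\end{equation}
Both $F$ and $SF$ vanish on the balls $B(\theta z_j,\theta/2)$, which serve as refuges.

{\bf Step 2: The refuge population.}
Choose $p_0$ with $p_0^2>2R_0^4(\|f_0\|_\infty+1)$, and let $\psi=\psi_{p_0\theta,R_0\theta}$. For large $\theta$, formula \eqref{bump} gives
$$
\tfrac12\Delta\psi\ge-\eps\psi\quad\text{on }\R^d,\qquad\tfrac12\Delta\psi\ge(\|f_0\|_\infty+1)\psi\quad\text{for }|x|\ge\theta/2 .
$$
Let $\Phi=c_1\sum_{j\in\mathcal J}\psi(\cdot-\theta z_j)$. The supports have bounded overlap, so we can choose $c_1>0$, independent of $\theta,\delta,L$, with $\Phi\le\eps/2$. The spatial support of the $j$-th copy of $f_0$ lies in $B(z_j,R_0/2)$. Hence $\iota F\le\Phi$ for
$$
\iota=c_1(3/4)^{p_0\theta}/\|f_0\|_\infty .
$$
Considering separately the points inside and outside the refuges, we obtain
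\begin{equation}\label{Phi}
\tfrac12\Delta\Phi\ge(SF-\eps)\Phi+\iota F .
\end{equation}

{\bf Step 3: The immigrants.}
Define $H$ by $\iota\int_0^He^{\eps v}dv=1$. Then $H\le C\theta$, so $H/\delta\to0$ in regime (A). With $\xi$ from \eqref{xi}, put
\begin{align*}
\widehat\xi_t&=\iota\int_{(t-H)_+}^te^{\eps(t-s)}\frac{Z_t}{Z_s}\,\xi_s\,ds,\\
\Xi^1(t,x)&=\iota\int_{(t-H)_+}^te^{\eps(t-s)}\frac{Z_t}{Z_s}\,\xi_sF(s,x)\,ds,\qquad\Xi=\xi\Phi+\Xi^1 .
\end{align*}
Since $|\Xi^1-\widehat\xi F|\le C(H/\delta)\widehat\xi$, condition \eqref{close} eventually holds. The martingale part of $\Xi$ is $\Xi(t-)dM_t$, and its drift satisfies
$$
b\le(\beta+\eps)\xi\Phi+\iota\xi F+\eps\Xi^1 .
$$
Eventually $\frac12\Delta\Xi^1\ge-\eps\Xi^1$ by \eqref{f0}, and $SF\le r-4\eps$ wherever $\Xi^1>0$, because $H/\delta\to0$. Together with \eqref{Phi}, this gives
$$
\tfrac12\Delta\Xi+(r-2\eps-SF)\Xi\ge(r-3\eps)\xi\Phi+\iota\xi F+\eps\Xi^1 .
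$$
As $r-3\eps\ge\beta+\eps$, condition \eqref{sub} holds.

{\bf Step 4: Averaging.}
If $\beta=0$, then $\widehat\xi\le1$, with equality for $t\ge H$. We can take $A=1$ and $\kappa=H/\delta$.

If $\beta>0$, put $\Gamma_s=\iota\int_0^He^{\eps v}Z_{s+v}Z_s^{-1}dv$. This variable has mean one, is independent of $\mathscr F_s$, and is $\mathscr F_{s+H}$-measurable. By independence and Minkowski's inequality, $\|\widehat\xi_t\|_2$ and $\|\xi_s\Gamma_s\|_2$ are at most $Ce^{CH}$. By Fubini's theorem,
$$
0\le\int_0^t\xi_s\Gamma_s\,ds-\int_0^t\widehat\xi_s\,ds\le\int_{(t-H)_+}^t\xi_s\Gamma_s\,ds .
$$
The variables $\xi_s(\Gamma_s-1)$ are orthogonal at time lags greater than $H$. Therefore
$$
\Big\|\int_s^t(\widehat\xi_v-\xi_v)\,dv\Big\|_2\le Ce^{CH}\big(H+\sqrt{H(t-s)}\big).
$$
By Lemma \ref{logistic}, we can take $A=e^{C\theta}$ and $\kappa=e^{C\theta}\delta^{-1/2}$.

In both cases $A\sqrt\kappa\to0$ in regime (A). Proposition \ref{realize}, \eqref{meanF} and \eqref{f0} now give
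$$
\liminf Y\ge(\ell+3)^{-1-d}\Big(\frac{r^2}4\cC(Q)(\ell-2)^{1+d}-1\Big)-C\eps,
$$
where this last constant $C$ is independent of $\eps$. Let $\eps\to0$ and then $\ell\to\infty$.
\end{proof}

\section{The space-time mean}

Throughout this section $Q=Q_*$.

\subsection{The optimal yield}

\begin{thm}\label{thmB}
Along every large-scale sequence,
$$
2^{d+1}\Pi_d\,\frac{r^2-\beta^2}4\le\liminf Y\le\limsup Y\le2^{d+1}\Pi_d\,\frac{r^2}4 .
$$
In regime {\rm(A)}, $Y$ converges to the right side. In regime {\rm(B)}, it converges to the left side.
\end{thm}

For the proof we need local limits of the population. Along a large-scale sequence, take admissible pairs $(X_n,u_n)$ and horizons $T_n$ with $T_n/\delta_n\to\infty$. Put
$$
\cO_n=[0,T_n/\delta_n]\times(D_n/\theta_n),\qquad\mu_n(ds,dy)=\omega_d^{-1}X_n(\delta_ns,\theta_ny)\,\mathbb I_{\cO_n}\,ds\,dy .
$$

\begin{defn}
Let $U_n$ be uniform on $\cO_n$ and independent of $X_n$. A \emph{local limit} is a subsequential limit in law of $\mu_n(U_n+\cdot)$, in the vague topology of Radon measures on $\R^{1+d}$.
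\end{defn}

For a stationary, locally square integrable random measure $\mu$, we denote by $\varrho$ its intensity and by $e$ its reduced second moment measure. Thus $e$ is locally finite and symmetric, and
$$
\E\iint\varphi(z)G(z-z')\,\mu(dz)\mu(dz')=e(G)\int\varphi\qquad(\varphi,G\ge0).
$$

\begin{lem}\label{limit}
Every subsequence has a local limit. Every local limit is stationary and locally square integrable, and along the corresponding subsequence
\begin{equation}\label{Jlim}
\limsup J_{T_n}(u_n)\le\omega_d\big(r\varrho-\tfrac12e(IK)\big).
\end{equation}
Moreover,
\begin{equation}\label{elow}
e(w_h\widetilde K)\ge h^2\varrho^2/n_d\qquad(h>0).
\end{equation}
\end{lem}

\begin{proof}
Inequality \eqref{balance} reads
$$
0\le J_{T_n}(u_n)\le o(1)+\frac{\omega_d}{|\cO_n|}\,\E\big[r|\mu_n|-\tfrac12\cE(\mu_n;IK)\big].
$$
By \eqref{MStime}, $r|\mu_n|\le\frac14\cE(\mu_n;IK)+C|\cO_n|$. Hence
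\begin{equation}\label{bounds}
\E|\mu_n|+\E\,\cE(\mu_n;IK)\le C|\cO_n| .
\end{equation}
For a set $V$ of diameter less than one, this gives $\E\,\mu_n(U_n+V)^2\le C$. Tightness, local square integrability of the limit, and uniform integrability of the local masses follow. Translating $U_n$ by a fixed vector changes its law by $o(1)$ in total variation, so the limit is stationary.

For the same reason, we may take $U_n$ uniform on the box $\cO_n'$ obtained by enlarging $\cO_n$ by one on every side. Let $\varphi\ge0$ be continuous, supported in the unit ball, with integral one. Then the expected integral of $\varphi$ against $\mu_n(U_n+\cdot)$ equals $\E|\mu_n|/|\cO_n'|$. Thus $\E|\mu_n|/|\cO_n|\to\varrho$. Since $IK$ is the indicator of an open set, lower semicontinuity gives
$$
e(IK)\le\liminf\E\,\cE(\mu_n;IK)/|\cO_n| .
$$
This proves \eqref{Jlim}. For \eqref{elow}, apply \eqref{MStime} to the restriction of $\mu$ to a cube, take expectations, use Jensen's inequality, and let the cube grow.
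\end{proof}

The next lemma is where the noise limits the yield. It says that a population can be present only where the average past competition has not exceeded $\lambda$.

\begin{lem}\label{growth}
In regime {\rm(B)}, every local limit satisfies, for all integers $h\ge1$,
\begin{equation}\label{eup}
e(w_hK)\le h\,e(w_1K)+h(h-1)\lambda\varrho .
\end{equation}
Consequently $\varrho\le\lambda n_d$.
\end{lem}

\begin{proof}
We omit the index $n$ from $X,\theta,\delta,T,D$. For an integer $j\ge1$, put
$$
v_j(s)=\int_0^j\mathbb I_{(0,1)}(s-v)\,dv=\sum_{i=1}^jw_1(s-i).
$$
Choose continuous functions $0\le K^\eps\le\mathbb I_{B(0,1-\eps)}$ which increase to $K$ as $\eps\downarrow0$. For fixed $j$ and $\eps$, let
$$
\mathcal B_n=\{z:\ ((v_jK^\eps)*\mu_n)(z)>\lambda j+2\eps\}.
$$
We claim that $\E\,\mu_n(\mathcal B_n)=o(|\cO_n|)$.

Let $j\delta\le t\le T$, and suppose that $\Lambda_t-\Lambda_{t-j\delta}\le\eps\delta$. If $(t/\delta,x/\theta)\in\mathcal B_n$ and $\sup_{v\le j\delta}|W_v|\le\eps\theta$, then
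$$
\int_0^{j\delta}SX(t-v,x+W_v)\,dv\ge(\lambda j+2\eps)\delta .
$$
The remaining Brownian paths have probability at most $4d\exp(-\eps^2\theta^2/(2dj\delta))$. Integrating \eqref{FK} in $x$, we obtain
$$
\int X(t,x)\,\mathbb I_{\mathcal B_n}(t/\delta,x/\theta)\,dx\le\Big(e^{-\eps\delta}+4d\,e^{(\lambda j+\eps)\delta-\eps^2\theta^2/(2dj\delta)}\Big)\int X(t-j\delta,x)\,dx .
$$
The factor in brackets tends to zero in regime (B). By \eqref{bounds}, these times contribute $o(|\cO_n|)$.

To treat the other times, let $m_i=\mu_n([i,i+1)\times\R^d)$ for $0\le i\le T/\delta$. Put $E_i=\Omega$ for $i<j$. For $i\ge j$, let $E_i$ be the event that the oscillation of $\Lambda$ on $[(i-j)\delta,(i+1)\delta]$ exceeds $\eps\delta$. Doob's inequality gives $\mathbb P(E_i)\le C/\delta$ for $i\ge j$. By \eqref{MS} and \eqref{bounds}, $\E\sum_im_i^2\le C|D/\theta|\,|\cO_n|$. So the other times contribute at most
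$$
\E\sum_im_i\mathbb I_{E_i}\le C\big(|D/\theta|\,|\cO_n|\big)^{1/2}\big(j+T/\delta^2\big)^{1/2}=C|\cO_n|\big(j\delta/T+1/\delta\big)^{1/2}=o(|\cO_n|).
$$
This proves the claim.

For $0\le\varphi\in C_c(\R^{1+d})$, the functional
$$
\mu\longmapsto\int\varphi\,\min\big\{1,\big((v_jK^\eps)*\mu-\lambda j-2\eps\big)_+\big\}\,d\mu
$$
is vaguely continuous. By the claim and Fatou's lemma, it vanishes almost surely at the local limit $\mu$. Letting $\eps\downarrow0$, we find that $(v_jK)*\mu\le\lambda j$ holds $\mu$-almost everywhere. Hence $e(v_jK)\le\lambda j\varrho$. Now
$$
w_h(s)=h\,w_1(s)+\sum_{j=1}^{h-1}\big(v_j(s)+v_j(-s)\big),
$$
since both sides agree at the integers and are affine between them. As $e$ is symmetric, \eqref{eup} follows. Finally, combine \eqref{eup} with \eqref{elow}, divide by $h^2$ and let $h\to\infty$. This gives $\varrho^2/n_d\le\lambda\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
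The general upper bound and the limit in regime (A) follow from Theorems \ref{upper} and \ref{thmA} and Proposition \ref{capmean}. For the rest, note that
$$
\omega_dn_d\Big(r\lambda-\frac{\lambda^2}2\Big)=2^{d+1}\Pi_d\,\frac{r^2-\beta^2}4 .
$$

{\bf Step 1: The lower bound.}
Fix $a\in(0,\lambda)$ and a small $\tau>0$. There is a smooth positive function $g$ of period $1+\tau$ with
$$
\int_0^{1+\tau}g=a,\qquad\int_0^{1+\tau}g(s)\int_{s-1}^sg(v)\,dv\,ds\le\frac{a^2}2+\tau .
$$
Indeed, the double integral equals $a^2/2$ when $g$ is supported in $[0,\tau]$ modulo the period, and we can mix such a function with a small constant. Let $\varphi$ be the multiple of $\psi_{d+2,\tau}$ with integral $\omega_d$. Choose $(n_d+o(1))(1+2\tau)^{-d}|D/\theta|$ points $z_j$ at mutual distances at least $1+2\tau$, with $\overline{B(z_j,\tau)}\subset D/\theta$. Put
$$
f(s,y)=g(s)\sum_j\varphi(y-z_j).
$$
On $\supp f$ we have $Q_**f=\int_{s-1}^sg\le a$.

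Take $\eps\in(0,1)$ with $5\eps\le\lambda-a$. Let $\widehat\xi=\xi$ be given by \eqref{xi}, and let $\Xi=\xi F$. For large $\theta$ and $\delta$, we have $\partial_tF\le\eps F$ and $\frac12\Delta F\ge-\eps F$. Therefore
$$
b\le(\beta+2\eps)\Xi\le(r-3\eps-a)\Xi\le\tfrac12\Delta\Xi+(r-2\eps-SF)\Xi .
$$
Lemma \ref{logistic} and Proposition \ref{realize} give
$$
\liminf Y\ge\frac{\omega_dn_d\,(ra-a^2/2-\tau)}{(1+\tau)(1+2\tau)^d}-C\eps .
$$
Let $\eps\to0$, then $\tau\to0$, and then $a\uparrow\lambda$.

{\bf Step 2: The upper bound in regime (B).}
Choose admissible pairs and $T_n\ge n\delta_n$ with $J_{T_n}(u_n)\ge Y_n-1/n$. Pass to a subsequence which realizes $\limsup Y_n$ and has a local limit, and write $\varrho=an_d$. Since $IK\ge w_1\widetilde K$, Lemma \ref{limit} gives
\begin{equation}\label{chain}
\limsup J_{T_n}(u_n)\le\omega_d\big(ran_d-\tfrac12e(IK)\big)\le\omega_dn_d\Big(ra-\frac{a^2}2\Big).
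\end{equation}
By Lemma \ref{growth}, $a\le\lambda$. The right side is increasing in $a\in[0,r]$, which completes the proof.
\end{proof}

\subsection{The structure of optimal populations}

\begin{thm}\label{thmC}
Let $d=2$, and consider a large-scale sequence. Put $a=r$ if {\rm(A)} holds or $\beta=0$, and $a=r-\beta$ if {\rm(B)} holds. Suppose that one of these cases occurs, that $T_n/\delta_n\to\infty$, and that the admissible pairs satisfy $J_{T_n}(u_n)-Y_n\to0$. Then every local limit $\mu$ has the following properties almost surely.
\begin{enumerate}[(i)]
\item The measure $\mu$ is purely atomic, and each atom has mass $a$. For every $\tau\in\R$, the atoms in $[\tau,\tau+1)\times\R^2$ project bijectively onto a triangular lattice $P_\tau$.
\item In regime {\rm(B)}, $P_\tau=P$ does not depend on $\tau$, and there are phases $\tau_y\in[0,1)$ such that
$$
\supp\mu=\{(\tau_y+k,\,y):\ y\in P,\ k\in\Z\}.
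$$
\end{enumerate}
\end{thm}

\begin{proof}
The inequalities \eqref{chain} hold for every local limit, with $\varrho/n_2$ in place of $a$. By Theorem \ref{thmB} and Lemma \ref{growth}, asymptotic optimality forces
$$
\varrho=an_2,\qquad e(IK)=e(w_1\widetilde K)=a^2n_2 .
$$
The function $IK-w_1\widetilde K$ is positive on the open set $\{|s|<1,\ |y|<1\}\setminus\{0\}$. So $e$ gives no mass to this set, and $e(\{0\})=a^2n_2$. Almost surely, any two distinct points of $\supp\mu$ therefore satisfy $|s-s'|\ge1$ or $|y-y'|\ge1$. Thus $\mu$ is purely atomic, and the atoms in $[\tau,\tau+1)\times\R^2$ project bijectively onto a separated set $P_\tau$.

Fix $\tau$. The point process $P_\tau$ is stationary, with intensity $n'\le n_2$. Summing over the atoms $z$ in $[\tau,\tau+1)\times[0,1)^2$, we get
$$
0\le\E\sum_z\big(\mu(\{z\})-a\big)^2=e(\{0\})-2a\varrho+a^2n'=a^2(n'-n_2).
$$
Hence $n'=n_2$, and all atoms have mass $a$. By stationarity and Lemma \ref{cell},
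$$
1\ge\mathbb P\Big(0\in\bigcup_{y\in P_\tau}V_y\Big)=\E\sum_{y\in P_\tau\cap[0,1)^2}|V_y|\ge\frac{n'}{n_2}=1 .
$$
So $P_\tau$ is almost surely nonempty, and each of its points is the centre of a regular unit hexagon with vertices in $P_\tau$. The hexagons of neighbouring points have the same orientation, so $P_\tau$ contains a triangular lattice. Such a lattice is a maximal separated set, so it equals $P_\tau$.

This holds simultaneously for all rational $\tau$. For arbitrary $\tau$, the set $P_\tau$ agrees on any given ball with $P_{\tau'}$ for rational $\tau'<\tau$ close enough to $\tau$. This proves (i).

In regime (B), we have $a=\lambda$, and \eqref{elow} and \eqref{eup} with $h=2$ give
$$
4a^2n_2\le e(w_2\widetilde K)\le e(w_2K)\le2e(w_1K)+2\lambda\varrho=4a^2n_2 .
$$
Hence $e$ gives no mass to $\{|s|<2,\ 0<|y|<1\}$. Consequently $P_\tau\cup P_{\tau'}$ is separated whenever $|\tau-\tau'|\le1$, and maximality gives $P_\tau=P_{\tau'}$. Each $y\in P$ then carries exactly one atom in every interval $[\tau,\tau+1)$. Its atoms must therefore occur at the times of a coset of $\Z$.
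\end{proof}

\section{Applications}

\begin{example}[The space-time mean]
The packing density is $\Pi_1=1$, $\Pi_2=\pi/\sqrt{12}$ \cite{FT} and $\Pi_3=\pi/\sqrt{18}$ \cite{H}. By Theorem \ref{thmB}, the limiting yields in regime (B) are
$$
r^2-\beta^2,\qquad\frac\pi{\sqrt3}\,(r^2-\beta^2),\qquad\frac{2\sqrt2\,\pi}3\,(r^2-\beta^2)\qquad(d=1,2,3).
$$
In regime (A), the same formulas hold with $\beta$ replaced by $0$. In any dimension, computing the limiting yield is equivalent to determining $\Pi_d$.
\end{example}

\begin{example}[Exponential kernels]
Example 2.1(i) of \cite{GHWZ} proposes, in our variables, the kernel
$$
Q(s,y)=q_0e^{-\rho_1s-\rho_2|y|}
$$
on the cylinder, where $q_0$ is the normalizing constant. A bounded integrable function with nonnegative Fourier transform agrees almost everywhere with a continuous function. Since $Q+Q(-\,\cdot)$ jumps at $s=1$, Proposition \ref{cap} gives $\cC(Q)>1$ for all fixed $\rho_1,\rho_2\ge0$. So in regime (A) the limiting yield always exceeds $r^2/4$. If $d=2$, $\rho_1\le1$ and $\rho_2\le1/1600$, then Proposition \ref{capmean} applies, and this limit is exactly $r^2/(\sqrt3\,q_0)$.
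\end{example}

\begin{example}[A kernel without gain]
Let $Q(s,y)$ be proportional to $(1-s)\,|B(0,\frac12)\cap B(y,\frac12)|$ on the cylinder. Its symmetrization is a product of two autocorrelations, so $\operatorname{Re}\widehat Q\ge0$. In regime (A) the yield converges to the classical value $r^2/4$, for any noise allowed by Assumption \ref{ass}.
\end{example}

\begin{remark}
\begin{enumerate}[(i)]
\item First-order conditions do not detect these gains. Without noise or boundary, the Hamiltonian is $\mathcal H=u+p\,(X(r-\overline X)-u)$, where $\overline X=SX$. The constants $X=r/2$, $u=r^2/4$ and $p=1$ satisfy the state equation, the stationary adjoint equation $\frac12\Delta p+\partial_X\mathcal H+S^*\partial_{\overline X}\mathcal H=0$, and $\partial_u\mathcal H=0$. For the space-time mean, the yield of this extremal is below the limiting optimum by the factor $2^{d+1}\Pi_d$.
\item Theorem \ref{upper} holds for all parameter values, but the exact values above are limits. For $\beta>0$ and parameters between regimes (A) and (B), we have only the two bounds of Theorem \ref{thmB}. The limit in regime (B) for general kernels also remains open, as do the cases of space-dependent noise and bounded harvesting rates.
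\end{enumerate}
\end{remark}

\end{document}
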